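# Monotonic Systems of Cliques and Unconditional Time Bounds for Their Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $r$-cliques of a graph, each weighted by the number of $s$-cliques containing it, form a monotonic system whose quasi-kernels are known as the nucleus decomposition. This paper proves, with no complexity hypothesis, that for fixed $3\le r<s$ and $k\ge2$ a deterministic random access machine needs $n^{r-o(1)}$ steps to decide whether the kernel of an $n$-vertex graph has value at least $k$. The same bound holds for approximating that value within any constant factor below $\binom sr$. For fixed $k$ and $r>8(s-r)$ we give an algorithm with $O(n^{r+\varepsilon})$ steps, so the exponent of the decision problem is then exactly $r$. Both bounds have versions for sparse graphs.

## 1 Problems of Higher-Order Structural Analysis and the Cost of a Kernel

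The theory of monotonic systems [15] was meant to free the analysis of data from exhaustive search, from tuned parameters, and from reliance on pairwise similarity alone. Kuznecov, Muchnik and Shvartzer [14] showed that repeated removal of the lightest elements yields both the kernel and the whole sequence of quasi-kernels. They also remarked that work can be saved when only the central part of the structure is wanted. We ask how much can be saved by any algorithm whatever.

When the elements are the observations themselves, listing them costs no more than reading the data. The question becomes serious when the elements are groups of observations, since the system is then far larger than its description. The standard example is the nucleus decomposition [18]. Its elements are the $r$-cliques of a graph, and its weights count $s$-cliques. The cases $(r,s)=(1,2)$ and $(2,3)$ are cores and trusses, and $(3,4)$ is also used in practice. On a graph with $n$ vertices and degeneracy $\Delta$, the usual algorithms enumerate up to $n\Delta^{s-1}$ cliques [19]. For the first levels of the truss decomposition, matrix multiplication gives a faster method [7].

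Much less is known from below. Anderson and Mayr [3] proved that approximating the largest core number within a factor below 2 is P-hard, but this concerns parallel time. Clique detection gives only conditional bounds. We know of no earlier unconditional superlinear bound for the nucleus decomposition.

Unconditional polynomial bounds have been obtained for other problems by diagonalization. Those for pebble games [2, 6] and Weisfeiler–Leman equivalence [17] determine the exponent up to a constant factor. The quadratic bound for pushdown reachability [4] is for multitape Turing machines. An exact exponent requires a simulation of random access that loses no polynomial factor.

In Section 2 we state the central theorems. For $r\ge3$, one bit of information about the kernel costs a deterministic algorithm almost $n\Delta^{r-1}$ steps, which is the order of the largest possible number of elements. The bound persists for approximation within any factor below $\binom sr$. Above that factor, polylogarithmically many parallel steps suffice [20].

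The third section contains the main construction. It shows that a broad class of hypergraph systems can be reproduced by the cliques of an ordinary graph, with only a subpolynomial increase in the number of vertices.

The fourth section places an arbitrary computation inside such a system. It adapts the cyclic circuits of Heath, Kolesnikov and Ostrovsky [13] and of Heath [12].

The last section gives an algorithm for the first $k$ levels of the structure. It matches the lower bound when $r>8(s-r)$ and $k=n^{o(1)}$. We do not determine the exponent for small $r$ or for polynomially large $k$, and for randomized algorithms we prove only a reduction.

## 2 Clique Systems and Their Extremal Subsystems

Fix $3\le r<s$ and put $q=\binom sr$, so that $q\ge4$. Logarithms are binary, and $[j]=\{1,\dots,j\}$.

Let $X$ be a graph and $W$ the set of its $r$-cliques. For $R\in H\subseteq W$, let $\pi(R,H)$ be the number of $s$-cliques that contain $R$ and have all their $r$-subsets in $H$. This weight cannot grow when $H$ shrinks, so $\langle W,\pi\rangle$ is a $\ominus$-monotonic system in the sense of [14].

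*Definition:* The *kernel value* of $X$ is

$$\kappa(X)=\max_{\emptyset\ne H\subseteq W}F(H),\qquad F(H)=\min_{R\in H}\pi(R,H).$$

The *level* $\Gamma(k)$ is the union of all $H$ with $F(H)\ge k$.

The distinct nonempty levels are the quasi-kernels, and the last of them is the kernel. We put $\kappa=0$ if there is no $s$-clique. Passing between a family of $s$-cliques and the set of their $r$-subsets gives the following description for $k\ge1$.

(∗) $\kappa(X)\ge k$ if and only if there is a nonempty family of $s$-cliques in which every $r$-subset of a member lies in at least $k$ members.

A graph has *degeneracy* at most $\Delta$ if its vertices can be ordered so that each has at most $\Delta$ later neighbors.

An *algorithm* is a finite program for a random access machine with $O(\log n)$-bit words, the usual arithmetic and Boolean instructions, and memory that is initially zero apart from the input. Graphs are given by adjacency lists.

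**Theorem 1** *Fix $0<\delta\le1$ and let $\Delta=\lceil n^\delta\rceil$. Suppose a deterministic algorithm, on $n$-vertex graphs of degeneracy at most $\Delta$, either*

*a) decides whether $\kappa\ge k$, for a fixed $k\ge2$; or*

*b) returns a number between $\kappa/\rho$ and $\kappa$, for a fixed $1\le\rho<q$.*

*Then for every sufficiently large $n$ it makes at least*

$$n\Delta^{r-1}\,2^{-O(\sqrt{\log n})}$$

*steps on some such graph. This graph has $\kappa\le2^{O(\sqrt{\log n})}$.*

Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix over the rationals. Put

$$\theta=\omega\big(\lfloor (r-1)/2\rfloor,\ s-r,\ \lceil (r-1)/2\rceil\big).$$

**Theorem 2** *For each $\varepsilon>0$, the levels $\Gamma(1),\dots,\Gamma(k)$ of an $n$-vertex graph of degeneracy at most $\Delta$, $\Delta\ge1$, can be found deterministically in $O\big(n\Delta^{\theta+\varepsilon}(k\log n)^{O(1)}\big)$ steps.*

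Coppersmith [9] proved that $\omega(1,\gamma,1)=2$ for $0\le\gamma\le0.294$. Hence $\theta=r-1$ when $r>8(s-r)$, and the two theorems meet.

**Corollary 1** *Let $r>8(s-r)$ and fix $k\ge2$. The infimum of the $\gamma$ for which $\kappa\ge k$ can be decided deterministically in $O(n^\gamma)$ steps equals $r$. On graphs of degeneracy at most $\lceil n^\delta\rceil$ it equals $1+\delta(r-1)$.*

The condition $k\ge2$ is necessary. For $(r,s)=(9,10)$, the case $k=1$ is clique detection and takes $O(n^{8.2})$ steps [16], whereas every fixed $k\ge2$ has exponent 9. For $(3,4)$ the two theorems give $n\Delta^2$ and $n\Delta^{\omega}$, apart from lower-order factors, where $\omega=\omega(1,1,1)$.

Theorem 1 rests on the following reduction. Write $D=D_0+rD_1$ and $D'=D_0+2D_1$, where $D_0\ge0$ and $D_1$ are integers with $2^{D_1}\ge D^2$.

**Theorem 3** *Fix an integer $K\ge1$. There is a procedure BUILD with the following property. Let $M$ be a deterministic program with words of $\Theta(D)$ bits, and let $D$ be sufficiently large. In time $D^{O(1)}$ one can compute a string $\Pi$ from $M,D_0,D_1$ such that, for each input $\zeta$ of $2^{D'}$ bits, $\mathrm{BUILD}(D_0,D_1,\Pi,\zeta)$ returns an $s$-partite graph $X$ and a positive integer $\mu$ satisfying these conditions.*

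1. *BUILD takes $2^{D'+O(\sqrt D)}$ steps. The graph has at most $2^{D_0+D_1+O(\sqrt D)}$ vertices, degrees at most $2^{D_1+O(\sqrt D)}$, and $\kappa(X)\le2^{O(\sqrt D)}$.*
2. *If $M$ accepts $\zeta$ within $2^D/D^2$ steps, then $\kappa(X)\le\mu K$.*
3. *If $M$ rejects $\zeta$ within $2^D/D^2$ steps, then $\kappa(X)\ge\mu(qK-2)$.*
4. *If $s=r+1$, then $\mu=1$.*

*The constants in $O(\sqrt D)$ depend only on $r,s,K$.*

Sections 3 and 4 prove Theorem 3. We first draw its consequences. The self-reference below is that of the time hierarchy theorem [8].

**Proof of Theorem 1:** Let $A$ be the algorithm. We first check that $A$ distinguishes cases 2 and 3 of Theorem 3.

In case b), choose $K$ with $\rho K<qK-2$ and compare the answer with $\mu K$.

In case a), use Theorem 3 for the pair $(r,r+1)$ with $K=k-1$. Then $\mu=1$ and $K<k\le(r+1)K-2$. Add a clique $J$ of $s-r-1$ new vertices, adjacent to all of $X$. Since $X$ is $(r+1)$-partite, the new $s$-cliques are exactly the sets $S\cup J$, where $S$ is an $(r+1)$-clique of $X$. An $r$-subset of $S\cup J$ meets $S$ inside some $r$-subset of $S$, so in any family it lies in at least as many members as that subset does. By (∗), the $(r,s)$ kernel value of the new graph equals the $(r,r+1)$ kernel value of $X$.

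Now define a program $M$. From the beginning of its input $\zeta$ it reads $n,D_0,D_1$, the word length of $A$, and a string $\Pi$. It runs $\mathrm{BUILD}(D_0,D_1,\Pi,\zeta)$, adds $J$ in case a), and pads the graph to $n$ vertices with isolated ones. It then emulates $A$ with constant slowdown, and accepts exactly when $A$ indicates case 3.

For a large constant $C$ put

$$D_0=\lfloor\log(n/\Delta)\rfloor,\qquad D_1=\lfloor\log\Delta-C\sqrt{\log n}\rfloor .$$

Then $D=\Theta(\log n)$. Let $\Pi$ be the string that Theorem 3 assigns to $M$. Let $\zeta$ consist of the data listed above, followed by zeros. This is not circular, because $\Pi$ does not depend on $\zeta$. For large $n$, the graph has at most $n$ vertices before padding and has degeneracy at most $\Delta$.

Suppose $A$ makes at most $2^D/D^3$ steps on this graph. Building and padding it take $2^{D-(r-2)D_1+O(\sqrt D)}$ steps, so $M$ halts within $2^D/D^2$ steps. If $M$ accepts, case 2 holds, and so $M$ rejects. If $M$ rejects, case 3 holds, and so $M$ accepts. This is a contradiction.

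Therefore $A$ makes more than $2^D/D^3\ge n\Delta^{r-1}2^{-O(\sqrt{\log n})}$ steps. ∎

**Corollary 2** *Fix $k\ge2$ and $0<\varepsilon<r-2$. Suppose a bounded-error randomized algorithm decides $\kappa\ge k$ in $O(n^{r-\varepsilon})$ steps. Then every decision problem solvable deterministically in $O(L^{r/2})$ steps on $L$-bit inputs has a bounded-error algorithm with $L^{(r-\varepsilon)/2+o(1)}$ steps.*

**Proof:** Apply the reduction of case a) with $D_0=0$ and $D_1=\lceil\frac12\log L+\log\log L\rceil$. Let $\zeta$ be the input together with its length, padded with zeros. The graph has $L^{1/2+o(1)}$ vertices and is built in $L^{1+o(1)}$ steps. ∎

## 3 General Properties of Clique Systems

Cliques are awkward building material, since edges added for one purpose create cliques elsewhere. We therefore work first with more flexible objects.

*Definition:* A *complex* is a finite set of *cells*, each having one *face* of every *type* $I$, where $I$ runs over the $r$-subsets of $[s]$. Faces of different types are different. Two cells may share any or all of their faces. The value $\kappa$ of a complex is the largest $k$ for which some nonempty family of cells has each of its faces in at least $k$ members. The empty complex has value 0.

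A subset of $V_1\times\dots\times V_s$ is a complex whose faces are the restrictions of tuples to the sets $I$. In particular, the $s$-cliques of an $s$-partite graph form a complex, and its value is the kernel value by (∗).

*Definition:* A *$\mu$-cover* $\mathcal C'\to\mathcal C$ maps cells onto cells and faces to faces, preserving types and incidence, and has the following property. For each face $f'$ of $\mathcal C'$ and each cell $c$ containing the image of $f'$, exactly $\mu$ cells over $c$ contain $f'$.

Covers compose, and their multiplicities multiply.

**Lemma 1** *For a $\mu$-cover, $\kappa(\mathcal C')=\mu\,\kappa(\mathcal C)$.*

**Proof:** If a family in $\mathcal C$ has each face in at least $k$ members, its preimage has each face in at least $\mu k$ members. If a family in $\mathcal C'$ has each face in at least $k'$ members, its image has each face in at least $k'/\mu$ members. ∎

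*Definition:* A set of $s$-tuples has *pair complexity* at most $t$ if it is recognized by a Boolean circuit with at most $t$ nodes. Each node is either a two-input NAND gate or an arbitrary Boolean function of two coordinates of the tuple.

The next lemma is the squaring device that goes back to Behrend [5]. Related uses for cliques appear in [1, 11].

**Lemma 2** *Let each $v_i(z_i)$ be an integer vector of dimension $d$ with entries $O(2^d)$. The equation $\sum_{i\in[s]}v_i(z_i)=0$ defines a set of pair complexity $O(d)$.*

**Proof:** The equation is equivalent to $\sum_{i,j}\langle v_i(z_i),v_j(z_j)\rangle=0$. This is a sum of $s^2$ integers of $O(d)$ bits, each determined by two coordinates. Addition and comparison with zero need $O(d)$ gates. ∎

*Definition:* A *labelled complex* over a set $Z$ is given by finitely many *kinds* $e$. Each kind has a set $\mathcal C_e\subseteq Z^s$ and a label $\lambda_I(e)$ for every type $I$. The cells are the pairs $(e,z)$ with $z\in\mathcal C_e$. The face of type $I$ of such a cell is $(I,\lambda_I(e),z|_I)$.

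**Theorem 4** *Suppose a labelled complex has $O(1)$ kinds, and each $\mathcal C_e$ has pair complexity at most $t$. Then it has a $\mu$-cover by the $s$-cliques of an $s$-partite graph, with $\mu=2^{O(t)}$, and with $\mu=1$ if $s=r+1$. Each vertex in a part consists of an element of $Z$ and $O(t)$ further bits. A clique over $(e,z)$ carries the elements $z_1,\dots,z_s$.*

**Proof:** We take three covers in succession. Each uses additive secret sharing, that is, it writes a value as a sum of shares held by different vertices. All sums are over $\mathbb F_2$.

*Step 1: removing the labels.* Encode kinds and labels as bit strings of one constant length. Extend coordinate $i$ by a string $\sigma_i$ and by strings $\sigma_{i,I}$ for all $I\ni i$. An extended tuple is a cell over the cell $(e,z)$ if

$$\sum_{i\in[s]}\sigma_i=e,\qquad \sum_{i\in I}\sigma_{i,I}=\lambda_I(e)\quad\text{for all }I. \tag{1}$$

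Its restriction to $I$ determines the old face $(I,\lambda_I(e),z|_I)$.

Fix such a restriction and any old cell containing its image. The equation for $I$ in (1) already holds. Every other equation has its own unknown shares, and has at least one. The number of solutions is therefore a positive constant, the same for all $I$ by symmetry. If $s=r+1$, each of these equations has exactly one unknown share.

Thus we have a cover by a set $\mathcal C_1$ of tuples. It has pair complexity $t'=O(t)$.

*Step 2: replacing the circuit by equations.* For each node $v$ of the circuit for $\mathcal C_1$, give coordinate $i$ a new bit $b_{i,v}$. Put $\hat b_v=\sum_i b_{i,v}$. Let $\mathcal C_2$ consist of the extensions of members of $\mathcal C_1$ in which each $\hat b_v$ equals the value of $v$. This is a cover of multiplicity $2^{t'(s-r-1)}$.

The set $\mathcal C_2$ is defined by $t'+1$ equations:

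- $\hat b_v$ equals a given function of two coordinates, for each input node $v$;
- $\hat b_v=1+\hat b_{v'}\hat b_{v''}$, for each gate $v$ with inputs $v',v''$;
- $\hat b_v=1$, for the output node $v$.

After expansion, every term involves at most two coordinates. Hence there are functions $f_{ij}$ with values in $\mathbb F_2^{t'+1}$ such that

$$\mathcal C_2=\Big\{w:\ \sum_{i<j}f_{ij}(w_i,w_j)=0\Big\}. \tag{2}$$

*Step 3: replacing the equations by edges.* A vertex of part $i$ consists of $w_i$ and vectors $a_{ij}\in\mathbb F_2^{t'+1}$, $j\ne i$, with

$$\sum_{j\ne i}a_{ij}=0. \tag{3}$$

Vertices of parts $i<j$ are adjacent when

$$a_{ij}+a_{ji}=f_{ij}(w_i,w_j). \tag{4}$$

Summing (4) over all pairs and using (3) shows that every $s$-clique lies over a member of $\mathcal C_2$.

Conversely, fix a clique on the parts in $I$ and a tuple $w\in\mathcal C_2$ extending its projection. Let $J=[s]\setminus I$. Equation (4) forces $a_{ji}$ for $j\in J$ and $i\in I$. It leaves one free vector for each pair inside $J$.

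The equations (3) for $J$ form a linear system whose matrix is the incidence matrix of the complete graph on $J$. Its rank is $|J|-1$, and its only dependency is the sum of all rows. The summed equation holds, because the total of all the $a_{ij}$ is zero by (2) and (4), and the vertices in $I$ contribute zero. So the number of extensions is

$$2^{(t'+1)\left(\binom{|J|}2-|J|+1\right)}.$$

For $|I|=r$ this gives the multiplicity, which is 1 when $s=r+1$. For $I=\emptyset$ it gives surjectivity. ∎

We now describe the systems that will be realized in this way. Let

$$Y=\{0,1\}^{D_0}\times\{0,\dots,2^d-1\}^d.$$

The two components of an element of $Y$ are its *locator* and its *body*. Locators serve only to keep degrees small, and a reader interested in dense graphs may take $D_0=0$. A subset of $Y^r$ is *pairwise* if it is an intersection of sets each depending on at most two coordinates.

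*Definition:* A *network* consists of the following data.

1. There are *sorts* $h$, each with a pairwise set $U_h\subseteq Y^r$. The *facts* are the pairs $(h,y)$ with $y\in U_h$. Within a sort, the $r$ bodies and the locator of any one specified coordinate must determine $y$.
2. There are *arrow classes* $\alpha$. Each has a side (left or right), sorts $h,h'$, a coordinate $j$, a partial injection $\varphi$ of $Y$, and a pairwise set $U_\alpha\subseteq U_h$. For each $y\in U_\alpha$, replacing $y_j$ by $\varphi(y_j)$ must give a point $y'\in U_{h'}$. An arrow then leads from $(h,y)$ to its left or right *premise* $(h',y')$.
3. Any two locators that occur in one fact, or at the two ends of one arrow, differ in at most one bit.

The *derivable* facts form the least set that contains a fact whenever it contains all its left premises or all its right premises. In particular, a fact with no left premises is derivable.

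A network is itself a monotonic system. Let the weight of a fact in $H$ be the smaller of its numbers of left and right premises in $H$. Then the underivable facts form the level $\Gamma(1)$.

**Theorem 5** *Fix $K\ge1$. For a network with $O(1)$ sorts and arrow classes there are an $s$-partite graph $X$ and an integer $\mu=2^{O(d)}$, equal to 1 if $s=r+1$, such that:*

- *$X$ has at most $2^{D_0+d^2+O(d)}$ vertices, degrees at most $(D_0+1)2^{d^2+O(d)}$, and $\kappa(X)=O(\mu)$;*
- *if every fact is derivable, then $\kappa(X)\le\mu K$;*
- *otherwise $\kappa(X)\ge\mu(qK-2)$.*

**Proof:** We build a labelled complex in which each fact becomes a path of faces, covered by overlapping windows of length $q$. An inner face lies in $q$ windows. Once everything on one side of it is gone, it lies in only one. This is the source of the ratio $q$.

*Coordinates.* Extend $y\in Y^r$ to an $s$-tuple $z(y)$ as follows. Take the vector polynomial of degree less than $r$ whose values at $1,\dots,r$ are the bodies of $y$. For $i>r$, let $z_i(y)$ have the locator of $y_1$, and let its body be the value of this polynomial at $i$.

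The Lagrange coefficients for consecutive integer nodes are integers at integer points. So all bodies are integer vectors with entries $O(2^d)$, and the coordinates lie in a set $Z$ with $2^{d^2+O(d)}$ bodies per locator. By interpolation and property 1, each restriction $z(y)|_I$ determines $y$ within its sort.

*Faces.* List the types as $I_0,\dots,I_{q-1}$, with $I_0=[r]$ and $I_j=([r]\setminus\{j\})\cup\{r+1\}$ for $j\in[r]$. Put $B=qK$, and take a large constant $\ell\equiv-1\pmod q$. A fact $a=(h,y)$ receives:

- *path faces* $f_1,\dots,f_\ell$, where $f_t$ has type $I_{t\bmod q}$;
- $B$ *left inlets* and $B$ *right inlets*, all of type $I_0$.

Their coordinates are the restrictions of $z(y)$. Their labels record $h$ and the role of the face. Thus different facts have different faces.

For each arrow class $\alpha$, with coordinate $j$, and each $i,i'\in[B]$, reserve a position $t\equiv j\pmod q$. Call $f_t$ the *outlet* $(\alpha,i,i')$. Choose the reserved positions in $[q,\ell-q+1]$ and at least $q$ apart.

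*Cells.* There are three families. The first two have coordinates $z(y)$.

- *Path cells.* For $1\le t\le\ell-q+1$ there are $K$ cells with faces $f_t,\dots,f_{t+q-1}$. There are only $K-1$ if $f_t$ or $f_{t+q-1}$ is an outlet.
- *End cells.* Each left inlet forms one cell with $f_1,\dots,f_{q-1}$. Each right inlet forms one cell with $f_{\ell-q+2},\dots,f_\ell$.
- *Link cells.* Let an arrow of class $\alpha$, with coordinate $j$, lead from $a=(h,y)$ to $b=(h',y')$. For each $i,i'\in[B]$ there is a cell with coordinates
$$(y_1,\dots,y_r,\ z_{r+1}(y'),\dots,z_s(y')).$$
Its face of type $I_0$ is the $i$-th inlet of $a$ on the side of $\alpha$. Its face of type $I_j$ is the outlet $(\alpha,i,i')$ of $b$. This is consistent because $y$ and $y'$ agree outside coordinate $j$. Its other faces are *idle*, and carry a new label depending only on $\alpha$.

Since $\varphi$ is injective, an outlet lies in at most one link cell. Every cell has a face that is not idle, and such a face lies in $O(1)$ cells. Hence the complex has $\kappa=O(1)$.

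*Some fact is underivable.* Take the path and end cells of all underivable facts. Add the link cells of all arrows whose premise is underivable. We count the chosen cells through each face that occurs.

A face $f_t$ with $q\le t\le\ell-q+1$ lies in $q$ windows. At most one of them starts at an outlet, and at most one ends at an outlet. So it lies in at least $qK-2$ chosen cells. The other path faces lie in $B$ end cells.

An underivable fact has an underivable premise on each side. Thus every inlet that occurs lies in a chosen link cell, and then in $B$ of them, obtained by varying $i'$. An idle face lies in all $B^2$ cells of its arrow. Therefore $\kappa\ge qK-2$.

*Every fact is derivable.* Let $\mathcal H$ be a family of cells with each of its faces in more than $K$ members. We show, by induction on the derivation of $a$, that $\mathcal H$ contains no path cell of $a$ and no link cell through an outlet of $a$.

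Suppose this holds for all left premises of $a$; the other side is symmetric. A left inlet of $a$ can then lie only in its end cell. So no left end cell is in $\mathcal H$.

Now take $t=1,\dots,\ell-q+1$ in turn. The only cells through $f_t$ not yet excluded are those of the window starting at $t$, and at most one link cell if $f_t$ is an outlet. There are at most $K$ of them, so none is in $\mathcal H$. This completes the induction.

All path and link cells are now excluded. Each inlet has at most one cell left, so the end cells are excluded too. Hence $\mathcal H$ is empty and $\kappa\le K$.

*Passing to a graph.* The complex has $O(1)$ kinds. The tuples of each kind are defined by conditions on pairs of coordinates and by $s-r$ vector equations. These equations are linear in the bodies, with $\varphi(z_j)$ in place of $z_j$ for link cells. By Lemma 2 the pair complexity is $O(d)$.

Apply Theorem 4 and Lemma 1. Finally, delete all edges whose ends have locators differing in more than one bit. By property 3 they lie in no $s$-clique, and deleting them gives the degree bound. ∎

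## 4 Computations as Monotonic Systems

It remains to encode a computation of about $2^D$ steps by a network with a short description. We pass through systems of rules that are invariant under translations of a cube.

*Definition:* A *cube program* of dimension $D$ has a finite set $P$ of *names*. Its facts are $p(x)$, for $p\in P$ and $x\in\{0,1\}^D$. It has finitely many *schemes*

$$p(x)\Leftarrow p_1(x\oplus u_1),\dots,p_m(x\oplus u_m),\qquad m\ge1.$$

The masks $u_i$ are constant, and a scheme applies for every $x$. Some facts are *axioms*. For two special names, $\mathrm{in}_\beta(x)$ is an axiom when bit number $x\bmod2^{D'}$ of the input $\zeta$ equals $\beta$. For any other name, being an axiom depends on at most one bit of $x$. A fact is derivable if it follows from the axioms by the schemes.

We identify $x$ with an integer in $[0,2^D)$. The description of a cube program does not include $\zeta$.

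The next proof uses memory that is read only once, and routes requests online by radix partition. Both ideas are taken from [12, 13]. We give the details because we need the translation-invariant layout.

**Lemma 3** *For $M$ and $D$ as in Theorem 3, one can compute in time $D^{O(1)}$ a cube program with the following property. If $M$ halts on $\zeta$ within $2^D/D^2$ steps, then all facts are derivable exactly when $M$ accepts.*

**Proof:** *Step 1: reading each record once.* Put $T=2^{D-1}$. We represent the computation by states $S_0,\dots,S_{T-1}$ of $D^{O(1)}$ bits, with

$$S_{t+1}=\Phi(S_t,\ S_{a_t},\ \zeta_{t\bmod2^{D'}}),\qquad a_t=a(S_t). \tag{5}$$

Here $\Phi$ and $a$ are circuits of size $D^{O(1)}$, and $S_x=0$ for $x\ge T$. The addresses $a_t$ will be distinct, and each will satisfy $a_t\le t$ or $a_t=T+t$. The latter value is used when nothing needs to be read.

A state holds $t$, the registers of $M$, and working space. Let $w$ be the word length. The memory of $M$ is kept as a binary tree of depth $w$, with untouched subtrees omitted. Each node is stored in its own state and is referred to by the index of that state. The current state holds the index of the root.

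To access a memory cell, read the nodes on its path and remember the indices of their siblings. Then write a new copy of the path from the leaf upward. This takes $O(w)$ steps. The old nodes have left the tree and are never read again.

During the first $2^{D'}$ steps, each input bit is copied into a state. These states are then read once each to load the memory. After $M$ halts, its answer is retained. The total number of steps needed is $O(w(2^{D'}+2^D/D^2))$, which is less than $T$ for large $D$.

*Step 2: routing the requests.* For $0\le j\le D$, let $\nu_j(t)$ count the $t'<t$ for which $a_{t'}$ and $a_t$ have the same top $j$ bits. The addresses are distinct, so $\nu_j(t)<2^{D-j}$. Let $\xi_j(t)$ consist of the top $j$ bits of $a_t$ followed by $\nu_j(t)$. Then $\xi_j$ is injective, $\xi_0(t)=t$, and $\xi_D(t)=a_t$.

A request travels from $\xi_j(t)$ to $\xi_{j+1}(t)$ by correcting bits from the lowest upward. Let $\xi_{j,i}(t)$ have the low $i$ bits of $\xi_{j+1}(t)$ and the other bits of $\xi_j(t)$. Let $\beta_j(t)$ be bit $j+1$ of $a_t$, counted from the top.

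We claim that $t\mapsto(\beta_j(t),\xi_{j,i}(t))$ is injective. Suppose $t<t'$ have the same image. Then $a_t$ and $a_{t'}$ share their top $j+1$ bits, and so

$$0<\xi_{j+1}(t')-\xi_{j+1}(t)\le\xi_j(t')-\xi_j(t)<2^i.$$

The last inequality holds because the high bits agree. But the first difference is divisible by $2^i$, because the low bits agree. This contradiction proves the claim.

*Step 3: registers.* Place the following write-once registers at every point of the cube. Their intended contents are shown, and all other copies are to stay empty.

| Register | Point | Content |
|---|---|---|
| $S$ | $x$ | $S_x$ |
| $R_j$ | $\xi_j(t)$ | $a_t$ |
| $N_j$ | $\xi_j(t)$ | for $\beta=0,1$, the number of $t'\le t$ with the same top $j$ address bits as $t$ and with $\beta_j(t')=\beta$ |
| $R_{j,i,\beta}$, $\beta=\beta_j(t)$ | $\xi_{j,i}(t)$ | $(a_t,\xi_{j+1}(t))$ |
| a reply register for each $R$-register | the same point | $S_{a_t}$ |

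By Step 2, no register is assigned two contents. The registers are filled by these instructions.

1. Initialize $S(0)$, and $S(x)$ for $x\ge T$. For $x<T$, compute $R_0(x)$ from $S(x)$.
2. Compute $N_j(x)$ from $R_j(x)$ and $N_j(x-1)$. Omit the second operand if the low $D-j$ bits of $x$ are zero.
3. From $R_j(x)$ and $N_j(x)$, fill the appropriate $R_{j,0,\beta}(x)$. Pass the request along its route to $R_{j,D,\beta}$, and from there to $R_{j+1}$.
4. If $R_D(x)$ is filled, copy $S(x)$ to its reply. For any other filled $R$-register, copy the reply from the next register on the route.
5. For $0<x<T$, compute $S(x)$ by (5) from the state, the reply to $R_0$, and the input bit at $x-1$.

Note that $x-1=x\oplus u$ for one of $D$ masks $u$, and $x$ determines which one. So this list consists of $D^{O(1)}$ instructions of a single form: if certain registers at fixed offsets from $x$ are filled, and a guard holds, then write a value at $x$. The guard and the value are computed from $x$ and the operands by circuits of size $D^{O(1)}$.

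Applied to intended contents, each instruction writes an intended content. Conversely, all intended contents are eventually written, by induction on $t$. Indeed, the route of request $t$ depends only on the requests up to $t$, and $S(a_t)$ is filled by then.

*Step 4: schemes.* For each register bit, and each gate of each instruction, introduce two names meaning "has value 0" and "has value 1". The truth tables of the gates become schemes. A value of a target bit follows from that value of the corresponding output gate, value 1 of the guard, and auxiliary facts saying that each operand bit has some value. The bits of $x$ and of $\zeta$ are supplied by axioms. By Step 3, the derivable register facts describe exactly the intended contents.

Finally, derive a fact $g(x)$ when $S(x)$ is an accepting state. Add $g(x)\Leftarrow g(x\oplus u)$ for every unit mask $u$, and $p(x)\Leftarrow g(x)$ for every name $p$. If $M$ accepts, all facts follow. If $M$ rejects, no $g(x)$ does. ∎

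**Proof of Theorem 3:** We first normalize the program of Lemma 3, in this order.

1. Use chains of copies to make each mask have at most one nonzero bit.
2. Use binary trees of new names to ensure that each scheme has at most two premises and each name heads at most two schemes.
3. Give a name with no scheme the scheme $p(x)\Leftarrow p(x)$, and duplicate lone schemes. Each name now has a left scheme and a right scheme.
4. Use binary trees of copies, again with duplicated schemes, to make each name occur at most four times as a premise.

The derivability of old facts is unchanged, and all new facts are derivable if all old ones are. The result is $\Pi$. It has $|P|=D^{O(1)}$ names.

Next we turn $\Pi$ and $\zeta$ into a network. Split $x$, from the low end, into a block $x_0$ of $D_0$ bits and blocks $x_1,\dots,x_r$ of $D_1$ bits. Split masks in the same way. Put $d=\lceil\sqrt{D_1+\lceil\log|P|\rceil}\,\rceil$, and encode the pairs $(p,x_j)$ injectively as bodies. The fact $p(x)$ receives the *main* sort and the point

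$$y_j=(x_0,(p,x_j)),\qquad j\in[r].$$

These points form a pairwise set.

Color each occurrence of a premise by two numbers: its position among the four possible premise positions of its head, and its index among the occurrences of its own name. There are at most 16 colors. If $p'(x\oplus u)$ occurs with color $\chi$ under the head $p$, set

$$\varphi_{\chi,j}(x_0,(p,x_j))=(x_0\oplus u_0,\ (p',x_j\oplus u_j)).$$

Within one color, $p$ and $p'$ determine each other. So each $\varphi_{\chi,j}$ is a partial injection.

Replace each such dependence by a chain of $r$ arrows that apply $\varphi_{\chi,1},\dots,\varphi_{\chi,r}$ in turn. The first arrow has the side of its scheme. The intermediate facts receive the sorts $(\chi,j)$, $1\le j<r$. Each has the next fact of the chain as both its left and its right premise. Omit the left arrows that leave axioms.

We check that this is a network with $O(1)$ sorts and classes.

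- The points of an intermediate sort form a pairwise set, being the image of one under coordinatewise injections.
- The main facts that are not axioms form a pairwise set, since for each name the condition involves at most two coordinates.
- The sort and the names determine $u_0$, so one locator determines the others.
- Along a chain the only locators are $x_0$ and $x_0\oplus u_0$.

An intermediate fact is derivable exactly when the end of its chain is. Hence all facts of the network are derivable exactly when all facts of $\Pi$ are.

BUILD returns the graph and the number given by Theorem 5. Since $d=O(\sqrt D)$ and $d^2=D_1+O(\sqrt D)$, the size bounds follow. Conditions 2 to 4 follow from Lemma 3 and Theorem 5.

All the constructions are explicit. Given $\Pi$ and random access to $\zeta$, the adjacency of two vertices is decided in $D^{O(1)}$ steps. Only pairs with equal or neighboring locators need to be tested, and there are $2^{D'+O(\sqrt D)}$ of them. ∎

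## 5 An Algorithm for Extracting Quasi-Kernels of Clique Systems

The procedure LAYER of [14] removes light elements until none remain. To run it without listing all $s$-cliques, we store for each $r$-clique a short summary, from which its $s$-cliques can be recovered once few are left. This plan follows the truss algorithm of Burkhardt, Faber and Harris [7]. The summaries are power sums, as in [10].

Number the $(s-r)$-sets $Q$ of vertices by distinct integers $\iota(Q)\in[n^{s-r}]$, using base-$n$ notation. Call an $s$-clique *live* if none of its $r$-subsets has been removed. For each $r$-clique $R$ we maintain

$$P_i(R)=\sum_{Q:\ R\cup Q\text{ is a live }s\text{-clique}}\iota(Q)^i,\qquad 0\le i<k. \tag{6}$$

Thus $P_0(R)$ is the current weight of $R$. All these numbers have $O(k\log n)$ bits.

**Lemma 4** *The initial sums (6) can be computed in $O\big(n\Delta^{\theta+\varepsilon}(k\log n)^{O(1)}\big)$ steps.*

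**Proof:** Order the vertices by repeatedly removing one of least degree. Each then has at most $\Delta$ later neighbors. So the $j$-cliques number at most $n\Delta^{j-1}$ and can be listed in $O(n\Delta^{j-1}\log n)$ steps. List them for $j=r$ and $j=s-r+1$. This is within the bound, since $\theta\ge\max(r-1,s-r)$.

Put $a=\lfloor(r-1)/2\rfloor$ and $b=\lceil(r-1)/2\rceil$. Write an $r$-clique as $R=\{u\}\cup R_1\cup R_2$, where $u$ is its first vertex, $|R_1|=a$ and $|R_2|=b$. Let $E(R',Q)$ be 1 if every vertex of $R'$ is adjacent to every vertex of $Q$, and 0 otherwise. Then

$$P_i(R)=\sum_Q E(R_1,Q)\,\iota(Q)^i\,E(R_2,Q),$$

where $Q$ runs over the $(s-r)$-cliques in the neighborhood of $u$.

For fixed $u$ and $i$ this is a matrix product with at most $\Delta^a$ rows and $\Delta^b$ columns. Cut its inner dimension into blocks of size $\Delta^{s-r}$. The total number of pairs $(u,Q)$ is at most $(s-r+1)n\Delta^{s-r}$, so for each $i$ there are $O(n)$ blocks altogether.

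Each block takes $O(\Delta^{\theta+\varepsilon})$ arithmetic operations. A fixed recursive bilinear algorithm, with its denominators cleared, lengthens the integers by only $O(\log n)$ bits. ∎

*Algorithm.* Compute the sums (6) and store them in a search tree indexed by the $r$-cliques. For $j=1,\dots,k$, repeat the following while some remaining $R$ has $P_0(R)<j$.

1. Let $c=P_0(R)$. By Newton's identities, obtain from $P_1(R),\dots,P_c(R)$ the monic polynomial whose roots are the $c$ numbers $\iota(Q)$.
2. Find these distinct integer roots by bisection with Sturm sequences.
3. Subtract the contribution of each clique $R\cup Q$ from the sums of all its $r$-subsets.
4. Remove $R$.

Output the remaining set as $\Gamma(j)$.

**Proof of Theorem 2:** Step 3 treats exactly the cliques that cease to be live, so (6) is preserved.

No element of $\Gamma(j)$ is removed during the first $j$ phases. Indeed, the first one to be removed would still have weight at least $j$, by monotonicity. After phase $j$ every remaining element has weight at least $j$, so the remaining set lies inside $\Gamma(j)$. It therefore equals $\Gamma(j)$.

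Each phase begins with one scan that puts the light elements in a queue, and step 3 updates this queue. One removal takes $(k\log n)^{O(1)}$ steps, and there are at most $n\Delta^{r-1}$ removals. Lemma 4 accounts for the rest of the time. ∎

By doubling $k$ until $\Gamma(k)$ is empty, the algorithm finds the entire sequence of quasi-kernels. For $r>8(s-r)$ and $\kappa\le2^{O(\sqrt{\log n})}$, this takes $O(n^{1+\varepsilon}\Delta^{r-1})$ steps. The hard graphs of Theorem 1 lie in this range. On this class, therefore, an estimate of the kernel value within a factor below $\binom sr$ has the same deterministic exponent as the complete structure.

## References

[1] A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA, 2014.

[2] A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. Journal of the ACM, 1984, Vol. 31.

[3] R. Anderson, E. W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

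[4] A. R. Balasubramanian, R. Majumdar. Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814.

[5] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences, 1946, Vol. 32.

[6] C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. LICS, 2012.

[7] P. Burkhardt, V. Faber, D. G. Harris. Bounds and algorithms for graph trusses. arXiv:1806.05523.

[8] S. A. Cook, R. A. Reckhow. Time bounded random access machines. Journal of Computer and System Sciences, 1973, Vol. 7.

[9] D. Coppersmith. Rectangular matrix multiplication revisited. Journal of Complexity, 1997, Vol. 13.

[10] D. Eppstein, M. T. Goodrich. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. IEEE Transactions on Knowledge and Data Engineering, 2011, Vol. 23.

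[11] W. T. Gowers, B. Janzer. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problem for cliques. Combinatorics, Probability and Computing, 2021, Vol. 30.

[12] D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133.

[13] D. Heath, V. Kolesnikov, R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. CRYPTO, 2023.

[14] E. I. Kuznecov, I. B. Muchnik, L. V. Shvartzer. Monotonic systems and their properties. Translated by D. Fradkin, 2003.

[15] J. E. Mullat. Extremal subsystems of monotonic systems. I. Avtomatika i telemekhanika, 1976, No. 5, pages 130–139.

[16] J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. Commentationes Mathematicae Universitatis Carolinae, 1985, Vol. 26.

[17] OpenAI. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.

[18] A. E. Sariyüce, C. Seshadhri, A. Pinar, Ü. V. Çatalyürek. Finding the hierarchy of dense subgraphs using nucleus decompositions. WWW, 2015. arXiv:1411.3312.

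[19] J. Shi, L. Dhulipala, J. Shun. Theoretically and practically efficient parallel nucleus decomposition. arXiv:2111.10980.

[20] J. Shi, L. Dhulipala, J. Shun. Parallel algorithms for hierarchical nucleus decomposition. arXiv:2306.08623.
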